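# When Can We Average the Weights? A Sharp Analysis of One-Shot Distributed Training for Shallow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot weight averaging for two-layer networks: $m$ machines run gradient descent from a common initialization on disjoint data, and their weights are averaged once. We prove that the merged network attains the minimax rate of the pooled sample under source and capacity conditions for the neural tangent kernel. The admissible number of machines is optimal up to a logarithm. For source exponents $r\le 1/2$, which include every target in the kernel's Hilbert space, we determine the worst-case error up to constants. It shows that the width must grow linearly in $m$. Below this width, weight averaging can be suboptimal at every stopping time while averaging the predictions is optimal. Rescaling the labels and the merged update removes the dependence of the width on $m$.

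**Keywords:** Weight Averaging • Distributed Learning • Neural Tangent Kernel • Early Stopping

## 1 Introduction

Averaging the weights of separately trained networks is a basic operation in federated learning and model merging. It needs one round of communication and, unlike an ensemble, returns a network of the original size. Networks trained from a shared initialization on disjoint data can have an average that is better than each of them [MMR+17], and similar gains are seen after fine-tuning [WIG+22]. Because a network is nonlinear in its weights, it is unclear whether the average can be as accurate as a network trained on all the data.

For convex problems this question is well studied. In [ZDW13] it is shown that averaging up to order $\sqrt N$ parametric estimators preserves the rate of the full sample of size $N$. The works [ZDW15, MB18, LC20] prove minimax rates for averaged kernel estimators, where averaging weights and averaging predictions coincide. Without convexity, one-shot averaging can fail [ZDMR16].

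For networks, the neural tangent kernel (NTK) [JGH18] has led to minimax rates on a single machine, for two layers in [NS21, NM23] and for deep networks in [ZWW+26]. The distributed results are of a different kind. Federated averaging with many rounds is analyzed in [HLSY21], at a width polynomial in $N$ and in the inverse of the smallest eigenvalue of the Gram matrix. In [JWJ24] the training loss of a Fisher-weighted one-shot merge is bounded for overparameterized networks. An approximate second-order comparison of weight averages and ensembles is given in [WIG+22]. To our knowledge, it has remained open whether plain weight averaging of networks is statistically optimal, and what width this takes.

The difficulty is that every machine must overfit. It has to train for as long as the pooled sample warrants, so its weights travel far in directions chosen by its own noise. These displacements cancel in the average, but their nonlinear effects need not.

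**Our contribution.** Let $r\in(0,1]$ and $b\in(0,1]$ be the source and capacity exponents, with $2r+b>1$. Put $T_N=N^{1/(2r+b)}$ and $n=N/m$, and let $2M$ be the width.

- We prove that weight averaging attains the minimax rate $T_N^{-r}$ with up to order $N/(T_N\log N)$ machines. The constants are independent of the input dimension, and the machines may have different input distributions. Beyond order $N/T_N$ machines the rate is lost even at infinite width.
- For $r\le1/2$, $n\gtrsim T_N\log N$ and $M\gtrsim T_N^{2-2r}\log N$, we show that the worst-case error at the best stopping time is of exact order
$$N^{-\frac r{2r+b}}+(nM)^{-\frac r{2+b}} .$$
In this range the minimax rate holds if and only if $M\gtrsim m\,T_N^{2-2r}$.
- On the instance behind the lower bound, the ensemble of the same $m$ networks attains the rate $T_N^{-r}$. This separates weight averaging from ensembling by a factor that can be polynomial in $N$.
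- If the machines divide their labels by $\sqrt m$ and the averaged update is multiplied by $\sqrt m$, the sufficient width no longer depends on $m$.

| Reference | Model | Machines $m$ | Width |
|---|---|---|---|
| [LC20] | kernel method | $N^{1/2-\epsilon}$ | not applicable |
| [NM23] | network | $1$ | $\sqrt N\,\mathrm{poly}(d,\log N)$ |
| This work | network, plain average | $\sqrt N/\log N$ | $(m+\log N)\sqrt N$, and the factor $m$ is needed |
| This work | network, rescaled average | $\sqrt N/\log N$ | $\sqrt N\log N$ |

*Table 1: Orders of the number of machines and of the width that give squared error $O(N^{-1/2})$ for $r=1/2$, $b=1$.*

**Organization.** Section 2 describes the model and the algorithm. Section 3 states the results and sketches the argument. Complete proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$ we put $\langle q,q'\rangle_n=n^{-1}\sum_iq_iq_i'$, with norm $\|\cdot\|_n$, and allow the second argument to be vector or tensor valued. For a positive operator $Y$, let $Y_\lambda=Y+\lambda I$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $C$ and $c$ involve constants that depend only on the quantities $B,\alpha,r,b$ introduced below.

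## 2 Setup

### 2.1 Two-Layer Networks and Weight Averaging

Inputs lie in the unit ball of $\mathbb R^d$. A neuron with parameter $w=(a,\beta,\omega)\in\mathbb R^{d+2}$ computes
$$\phi(w,x)=a\,\sigma(\beta+\langle\omega,x\rangle).$$
We also allow a frozen outer layer, in which case $a=1$ and $w=(\beta,\omega)$. The network is
$$f_\theta(x)=\frac1{\sqrt{2M}}\sum_{j=1}^M\big[\phi(w_j^+,x)-\phi(w_j^-,x)\big],\qquad\theta=(w_j^+,w_j^-)_{j\le M}.$$

**Initialization.** We draw $w_1,\dots,w_M$ independently from a law $\mu$, independently of the data, and start at $w_j^\pm=w_j$. This is the usual symmetric initialization [COB19, NS21]. All machines share this point $\theta_0$.

**Assumption 1 (Neurons).** The activation is $C^4$, and its derivatives of orders one to four are bounded by $B$. Under $\mu$, almost surely $|a|\le B$ and $\sup_x|\sigma(\beta+\langle\omega,x\rangle)|\le B$.

This covers tanh with any law for the inner weights, and softplus or GELU with bounded initial weights. It yields a constant $\kappa=\kappa(B)\ge1$ that bounds the derivatives of $\phi(\cdot,x)$ of orders one to four on the unit ball around each $w_j$.

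**Algorithm.** Fix a step size $\alpha\in(0,\kappa^{-2}]$ and a scale $\gamma\ge1$. Machine $k$ holds $n$ observations $(x_i^k,y_i^k)$ and iterates
$$\theta^k_{t+1}=\theta^k_t-\frac\alpha n\sum_{i=1}^n\big(f_{\theta^k_t}(x^k_i)-y^k_i/\gamma\big)\nabla_\theta f_{\theta^k_t}(x^k_i),\qquad\theta_0^k=\theta_0 .$$
After $T$ steps the server returns
$$\bar f_T=f_{\bar\theta_T},\qquad\bar\theta_T=\theta_0+\frac\gamma m\sum_{k=1}^m(\theta_T^k-\theta_0).$$
*Plain averaging* is the case $\gamma=1$.

### 2.2 Neural Tangent Kernel

The NTK is $K(x,x')=\mathbb E_{w\sim\mu}\langle\nabla\phi(w,x),\nabla\phi(w,x')\rangle$. Errors are measured in $L^2=L^2(\rho)$ for a test distribution $\rho$ of inputs. We write $L$ for the integral operator of $K$ on $L^2$.

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 2 (Data).** All $N=mn$ observations are independent, and those on machine $k$ have law $\rho_k$. Under each $\rho_k$ we have $|y|\le1$ and $\mathbb E[y|x]=f^*(x)$, and the law of $x$ has a density with respect to $\rho$ with values in $[1/B,B]$.

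**Assumption 3 (Source Condition).** For some $r\in(0,1]$ we have $f^*=L^rg^*$ with $\|g^*\|_{L^2}\le B$.

**Assumption 4 (Effective Dimension).** For some $b\in(0,1]$ and all $\lambda>0$ we have $\operatorname{tr}(LL_\lambda^{-1})\le B\lambda^{-b}$.

The case $r=1/2$ says that $f^*$ lies in the reproducing kernel Hilbert space of $K$. The benchmark under these conditions is the rate $T_N^{-r}=N^{-r/(2r+b)}$ [CDV07]. No estimator improves on it, even with access to the pooled sample (Appendix C.3).

**Upper bounds.** We begin with a bound for a general stopping time.

**Theorem 3.1.** *Suppose Assumptions 1–4 hold. Let $\delta\in(0,1/3)$ and $\ell=\log(N/\delta)$, and let $T$ be an integer with $\ell^{1/b}\le T\le T_N$. There is a constant $C$ such that, if $n\ge CT\ell$ and*
$$M\ge C\cdot\begin{cases}T\ell+T^{2-2r}+\dfrac{T^{2+b}}{\gamma^2n},&r\le1/2,\\[2mm]T^{2r}\ell+\dfrac{T^{3/2+r+b}}{\gamma^2n},&r>1/2,\end{cases}$$
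*then $\|\bar f_T-f^*\|_{L^2}\le CT^{-r}$ with probability at least $1-\delta$.*

Choosing $T=\lfloor T_N\rfloor$ and using $n=T_N^{2r+b}/m$ gives the optimal rate.

**Corollary 3.2 (Minimax Rate).** *Let $2r+b>1$ and $T=\lfloor T_N\rfloor\ge\ell^{1/b}$. Suppose that $m\le cN/(T_N\ell)$ and*
$$M\ge C\cdot\begin{cases}T_N\ell+(1+m/\gamma^2)\,T_N^{2-2r},&r\le1/2,\\T_N^{2r}\ell+(m/\gamma^2)\,T_N^{3/2-r},&r>1/2.\end{cases}$$
*Then $\|\bar f_T-f^*\|_{L^2}\le CN^{-r/(2r+b)}$ with probability at least $1-\delta$.*

For $\gamma\ge\sqrt m$ the width condition has the same order as for one machine. The effect of output scaling on the linearity of training is known from [COB19], and the benefit of linearization for merging was observed in [OFF23]. Corollary 3.2 says how much scaling is enough.

**Plain averaging needs more width.** The lower bounds use the following *test network*. Its outer layer is frozen, the biases start at zero, and $\omega$ starts uniformly on $\{\pm1\}^d$. Its activation is a fixed smooth, compactly supported function with $\sigma(z)=z^2/2$ for $|z|\le1$. We take $B\ge4$ large enough for Assumption 1 to hold.

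**Theorem 3.3 (Lower Bound for the Width).** *Let $r\le1/2$ and $\gamma=1$. There are $c_0,c,C>0$ with the following property. Whenever*
$$n\ge T_N\log N,\qquad T_N^{2-2r}\le M\le c_0\,m\,T_N^{2-2r},$$
*there are a dimension $d$ and a data distribution, common to all machines and satisfying Assumptions 2–4 for the test network, such that with probability at least $0.9$*
$$\inf_{t\ge0}\|\bar f_t-f^*\|_{L^2}\ge c\,(nM)^{-\frac r{2+b}}=c\,T_N^{-r}\Big(\frac{mT_N^{2-2r}}M\Big)^{\frac r{2+b}},$$
*while*
$$\sup_{t\ge T_N}\Big\|\frac1m\sum_kf_{\theta^k_t}-f^*\Big\|_{L^2}\le CT_N^{-r}.$$

The infimum is inside the event, so the bound also applies to data-dependent choices of the common stopping time. The two theorems match.

**Corollary 3.4 (Exact Order of the Error).** *Let $r\le1/2$, $\gamma=1$, $n\ge CT_N\log N$ and $M\ge CT_N^{2-2r}\log N$, with $N$ large. Put*
$$\mathcal E=N^{-\frac r{2r+b}}+(nM)^{-\frac r{2+b}}.$$
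*There is a deterministic stopping time for which, under Assumptions 1–4, the error is at most $C\mathcal E$ with probability at least $1-1/N$. For every stopping rule there is an instance satisfying these assumptions on which the error is at least $c\mathcal E$ with probability at least $c$.*

**The number of machines.** Apart from the logarithm, the condition $n\gtrsim T_N\ell$ cannot be relaxed by widening the network.

**Proposition 3.5.** *Let $r\in(0,1]$ and $2r+b>1$. For every $n$ there is a distribution satisfying Assumptions 2–4 for the test network such that, for all $m$, $t$ and $\gamma$,*
$$\liminf_{M\to\infty}\mathbb E\|\bar f_t-f^*\|_{L^2}^2\ge n^{-2r}/8 .$$

**Scope.** The lower bounds are worst-case statements in which $d$ may grow with $N$, and particular activations or distributions may need less width. For $r>1/2$ we do not claim that our width is optimal. Assumption 1 excludes the ReLU.

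### 3.2 Outline of Proof

Let $\bar f_T^{\rm tan}$ be the first-order expansion of the network at $\theta_0$, evaluated at $\bar\theta_T$. Let $\bar f_T^{\rm lin}$ be the output of the algorithm when it is run on the linearized model. We split
$$\bar f_T-f^*=\underbrace{\bar f_T-\bar f_T^{\rm tan}}_{I}+\underbrace{\bar f_T^{\rm tan}-\bar f_T^{\rm lin}}_{II}+\underbrace{\bar f_T^{\rm lin}-f^*}_{III}.\tag{1}$$
For one machine this is the decomposition of [NM23]. From that paper we also take the induction within a radius set by the source and capacity conditions, and the use of a uniform bound for products of noise and gradients. Term III is treated by the methods of [RR17, LC20].

Three further points give the sharp width. Take $r\le1/2$ and $\gamma=1$, so that each machine moves a distance $R$ with $R^2\lesssim T^{1-2r}+T^{1+b}/n$.

1. We follow the midpoint and the difference of each pair of neurons separately. The quadratic Taylor term cancels, leaving a remainder of order $1/M$. This order of finite-width corrections is familiar from [HY20].
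2. We measure residuals only through their correlations with derivatives of a neuron. These are $O(t^{-r})$ at time $t$, even when the local prediction error is much larger. The remainder is then $O(R^2T^{1-r}/M)$, which is $O(T^{-r})$ once $M\gtrsim TR^2$.
3. The remainder is Hölder continuous in time, which avoids a logarithmic loss at the last iterate.

For the lower bound we choose a constant target and a kernel whose eigenvalues all equal $1/\tau$, where $\tau=(nM)^{1/(2+b)}$. Label noise moves the bias vector of each machine in its own random direction. Gradient descent then fits a fixed fraction of the signal by amplifying that direction. Averaging cancels the directions and loses this fraction. Further training does not restore it, because the local residuals vanish.

## Appendix A. Preliminaries

Put $r_0=\min\{r,1/2\}$. A bar denotes an average over machines, except in $\bar f_t$ and $\bar\theta_t$, which were defined in Section 2. We omit the index $k$ when considering one machine.

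**Operators.** Let $\mathbb U$ be the space of arrays $u=(u_j)_{j\le M}$ of neuron parameters, with Hilbert norm $\|u\|^2=M^{-1}\sum_j|u_j|^2$. Put $\|u\|_\infty=\max_j|u_j|$ and $\Phi(x)=(\nabla\phi(w_j,x))_j\in\mathbb U$.

Define $J:\mathbb U\to L^2$ by $Ju=\langle\Phi(\cdot),u\rangle$, and let $\hat J:\mathbb U\to(\mathbb R^n,\|\cdot\|_n)$ evaluate this function on the local inputs. Set
$$L_M=JJ^*,\qquad\Sigma=J^*J,\qquad\hat\Sigma=\hat J^*\hat J,\qquad S=I-\alpha\hat\Sigma .$$
Since $0\preceq S\preceq I$, spectral calculus gives, for $i\ge0$,
$$\|\hat JS^i\|\lesssim(i+1)^{-1/2},\qquad\|\alpha\hat JS^i\hat J^*\|\le(i+1)^{-1},\qquad\|(I-S^i)u\|\le\sqrt{\alpha i}\,\|\hat Ju\|_n.\tag{2}$$

**Linear iterates.** Gradient descent on the linearized model has iterates and residuals
$$v_t=\alpha\sum_{i<t}S^i\hat J^*y,\qquad q_t=y-\hat Jv_t=(I-\alpha\hat J\hat J^*)^ty .$$
The powers of a number in $[0,1]$ decrease, so spectral calculus also gives
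$$\|v_s\|\le\|v_t\|,\qquad\|v_t-v_s\|\le\tfrac{t-s}t\|v_t\|\qquad(s<t).\tag{3}$$

**Pair coordinates.** For $\varepsilon>0$ and $u,p\in\mathbb U$, put $w_j^\pm=w_j+\varepsilon^2p_j\pm\varepsilon u_j$. Call $(u,p)$ *admissible* if $\varepsilon^2|p_j|+\varepsilon|u_j|\le1$ for all $j$. Define the following functions of $x$:
$$F_\varepsilon(u,p)=\frac1M\sum_j\frac{\phi(w_j^+)-\phi(w_j^-)}{2\varepsilon},\qquad\mathcal R_\varepsilon(u,p)=F_\varepsilon(u,p)-\langle\Phi,u\rangle,$$
$$E_j=\frac{\nabla\phi(w_j^+)+\nabla\phi(w_j^-)}2-\nabla\phi(w_j),\qquad H_j=\frac{\nabla\phi(w_j^+)-\nabla\phi(w_j^-)}{2\varepsilon}.$$

Let $\varepsilon_0=(2M)^{-1/2}$. With $\varepsilon=\varepsilon_0/\gamma$ we have $\gamma f_\theta=F_\varepsilon(u,p)$. A local gradient step adds $\pm\alpha\varepsilon\langle y-F_\varepsilon,\nabla\phi(w_j^\pm)\rangle_n$ to $w_j^\pm$. Hence $u_0=p_0=0$ and
$$u_{t+1}=u_t+\alpha\langle y-F_\varepsilon,\Phi+E\rangle_n,\qquad p_{t+1}=p_t+\alpha\langle y-F_\varepsilon,H\rangle_n,\tag{4}$$
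where $F_\varepsilon,E,H$ are evaluated at $(u_t,p_t)$.

The merged network is $\bar f_T=F_{\varepsilon_0}(\bar u_T,\bar p_T/\gamma)$. The terms in (1) are therefore
$$I=\mathcal R_{\varepsilon_0}(\bar u_T,\bar p_T/\gamma),\qquad II=J(\bar u_T-\bar v_T),\qquad III=J\bar v_T-f^*.$$

**A seminorm for residuals.** For $q\in\mathbb R^n$ let
$$\|q\|_*=\max_{j\le M}\ \max_{1\le l\le3}\ \sup_{|w-w_j|\le1}\big\|\langle q,\nabla^l\phi(w,\cdot)\rangle_n\big\|_{\rm op}.$$
Note that $\|q\|_*\le\kappa\|q\|_n$.

## Appendix B. Error Bounds

### B.1 Bounding I

**Lemma B.1.** *(a) For admissible $(u,p)$ and $q\in\mathbb R^n$,*
$$|\langle q,\Phi_j+E_j\rangle_n|\le\|q\|_*,\qquad|\langle q,H_j\rangle_n|\le\|q\|_*|u_j|,\qquad|\langle q,E_j\rangle_n|\le\varepsilon^2\|q\|_*(|p_j|+|u_j|^2).$$
*(b) On the set of admissible pairs with $\|u\|\le R_2$, $\|u\|_\infty\le R_\infty$ and $\|p\|\le R_2R_\infty$, uniformly in $x$,*
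$$|\mathcal R_\varepsilon(u,p)-\mathcal R_\varepsilon(u',p')|\lesssim\varepsilon^2R_2\big(R_\infty\|u-u'\|+\|p-p'\|\big),\qquad|\mathcal R_\varepsilon(u,p)|\lesssim\varepsilon^2R_\infty R_2^2 .$$

*Proof.* The function $\psi(w)=\langle q,\phi(w,\cdot)\rangle_n$ has its first three derivatives bounded by $\|q\|_*$ on the unit ball around $w_j$. This gives the first two bounds in (a). For the third, expand $\nabla\psi(w_j^\pm)$ at the midpoint $w_j+\varepsilon^2p_j$. The first-order terms cancel, and the remainder is at most $\varepsilon^2\|q\|_*|u_j|^2$. Moving from the midpoint to $w_j$ costs at most $\varepsilon^2\|q\|_*|p_j|$.

The same argument with $\psi=\phi(\cdot,x)$ gives $\|E\|\le2\kappa\varepsilon^2R_2R_\infty$ and $\|H\|\le\kappa R_2$ on the set in (b). This set is convex. The gradients of $\mathcal R_\varepsilon$ in $u$ and $p$ are $E$ and $\varepsilon^2H$, and $\mathcal R_\varepsilon(0,0)=0$. This proves (b). ∎

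### B.2 Bounding II

The next result is deterministic and concerns one machine.

**Proposition B.2.** *Suppose $\|q_t\|_*\le\Gamma(t+1)^{-r_0}$ for all $t<T$. Put $A=\Gamma T^{-r_0}$, and let $R\ge\max\{\|v_T\|,\sqrt TA\}$. There is a constant $\chi_0>0$ such that, if $\chi:=\varepsilon^2TR^2\le\chi_0$, then for all $t\le T$*
$$\|u_t\|_\infty\lesssim TA,\qquad\|p_t\|_\infty\lesssim(TA)^2,\qquad\|p_t\|\lesssim TAR,$$
*and $\Delta_t=u_t-v_t$ satisfies*
$$\|\hat J\Delta_t\|_n+T^{-1/2}\|\Delta_t\|\lesssim\chi A .$$

*Proof.* Let $\mathcal R_i$ be the vector of values of $\mathcal R_\varepsilon(u_i,p_i)$ on the sample, and put $z_i=\hat J\Delta_i+\mathcal R_i$. The residual in (4) at time $i$ is $q_i-z_i$. We prove by induction that
$$(u_i,p_i)\text{ is admissible},\qquad\|\Delta_i\|\le R,\qquad\|\hat J\Delta_i\|_n+\|\mathcal R_i\|_n\le A.\tag{5}$$
This holds for $i=0$. Assume it for all $i<t$, where $1\le t\le T$. For these $i$ we have $\|u_i\|\le2R$ and $\|q_i-z_i\|_*\lesssim\Gamma(i+1)^{-r_0}$. For $s<t$ put $\vartheta_s=\sqrt{(t-s)/t}$. As $r_0\le1/2$,
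$$\sum_{s\le i<t}\Gamma(i+1)^{-r_0}\le2\Gamma(t-s)^{1-r_0}\le2TA\,\vartheta_s.\tag{6}$$

**Step I: Individual neurons.** By (4), (6) and Lemma B.1(a), for $i\le t$,
$$\|u_i\|_\infty\lesssim TA,\qquad\|p_i\|_\infty\lesssim(TA)^2,\qquad\|p_i\|\lesssim TAR,\qquad\|p_t-p_s\|\lesssim TAR\,\vartheta_s .$$
Since $\varepsilon TA\le\sqrt\chi$, the pair $(u_t,p_t)$ is admissible when $\chi_0$ is small. Lemma B.1(b) gives $\|\mathcal R_i\|_n\lesssim\varepsilon^2TAR^2=\chi A$ for $i<t$.

**Step II: Parameter error.** Subtracting the linear recursion from (4) yields
$$\Delta_{i+1}=S\Delta_i-\alpha\hat J^*\mathcal R_i+\alpha G_i,\qquad G_i=\langle q_i-z_i,E(u_i,p_i)\rangle_n.\tag{7}$$
Lemma B.1(a) and Step I give $\|G_i\|\lesssim\Gamma(i+1)^{-r_0}\varepsilon^2TAR$. Using (2), (6) and $\sqrt TA\le R$, we find
$$\|\Delta_t-S^{t-s}\Delta_s\|\lesssim\sqrt{t-s}\,\chi A+\varepsilon^2(TA)^2R\,\vartheta_s\lesssim\chi\sqrt TA\,\vartheta_s.\tag{8}$$
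Taking $s=0$ shows $\|\Delta_t\|\lesssim\chi\sqrt TA$. In particular, $\|\Delta_t\|\le R$ for small $\chi_0$.

**Step III: Regularity in time.** By (2) and (5), $\|(I-S^{t-s})\Delta_s\|\lesssim\sqrt{t-s}\,A\le R\vartheta_s$. Together with (3) and (8), this gives $\|u_t-u_s\|\lesssim R\vartheta_s$. Lemma B.1(b) now implies
$$\|\mathcal R_t\|_n\lesssim\chi A,\qquad\|\mathcal R_t-\mathcal R_s\|_n\lesssim\chi A\,\vartheta_s .$$

**Step IV: Prediction error.** Unroll (7), apply $\hat J$, and write $\mathcal R_s=\mathcal R_t+(\mathcal R_s-\mathcal R_t)$. The operator $\sum_{i<t}\alpha\hat JS^i\hat J^*=I-(I-\alpha\hat J\hat J^*)^t$ has norm at most one. Thus (2) gives
$$\|\hat J\Delta_t\|_n\lesssim\chi A+\chi A\sum_{s<t}\frac{\vartheta_s}{t-s}+\varepsilon^2TAR\sum_{s<t}\frac{\Gamma(s+1)^{-r_0}}{\sqrt{t-s}} .$$
The first sum is at most $2$. The second is $O(\Gamma T^{1/2-r_0})=O(R)$. Hence $\|\hat J\Delta_t\|_n\lesssim\chi A$. No constant depends on $t$, so (5) holds at time $t$ once $\chi_0$ is small. ∎

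### B.3 Bounding III

The following proposition also verifies the hypotheses of Proposition B.2.

**Proposition B.3.** *Under the conditions of Theorem 3.1, with probability at least $1-\delta$, statements (a)–(c) hold on every machine and (d) holds for the average.*

*(a) $\|Ju\|_{L^2}\lesssim\|\hat Ju\|_n+T^{-1/2}\|u\|$ for all $u\in\mathbb U$.*

*(b) $\|v_T\|\lesssim T^{1/2-r_0}+\sqrt{T^{1+b}/n}$.*

*(c) $\|q_t\|_*\lesssim(1+\ell^{-1}\log M)^{1/2}(t+1)^{-r_0}$ for all $t<T$.*

*(d) $\|\bar v_T\|\lesssim T^{1/2-r_0}$ and $\|J\bar v_T-f^*\|_{L^2}\lesssim T^{-r}$.*

*Proof.* Put $\lambda=1/T$. We use the inequalities of Appendix D. Union bounds over machines and times cost $O(\ell)$ in the logarithmic factors, since $mT\le N$.

**Step I: Comparing operators.** The operator $L_M$ is an average of $M$ independent positive operators with mean $L$ and trace at most $\kappa^2$. By (D2) and $M\ge CT^{1+2(r-r_0)}\ell$,
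$$\|L_\lambda^{-1/2}(L_M-L)L_\lambda^{-1/2}\|\le\tfrac12T^{r_0-r}.\tag{9}$$
Thus $L_{M,\lambda}\asymp L_\lambda$ in the operator order.

Given the initialization, the mean of $\hat\Sigma$ lies between $\Sigma/B$ and $B\Sigma$. So (D2) and $n\ge CT\ell$ give $\hat\Sigma_\lambda\asymp\Sigma_\lambda$, which proves (a).

Both $\operatorname{tr}(L_ML_\lambda^{-1})$ and, given the initialization, $\operatorname{tr}(\hat\Sigma\Sigma_\lambda^{-1})$ are averages of independent variables in $[0,\kappa^2T]$. By (D1) and Assumption 4,
$$\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})=\operatorname{tr}(L_ML_{M,\lambda}^{-1})\lesssim T^b+\frac{T\ell}M\lesssim T^b,\qquad\operatorname{tr}(\hat\Sigma\hat\Sigma_\lambda^{-1})\lesssim T^b+\frac{T\ell}n\lesssim T^b.\tag{10}$$

**Step II: A reference parameter.** Put $g=L_{M,\lambda}^{-1}f^*$, $u^*=J^*g$ and $e=f^*-\langle\Phi,u^*\rangle$. Then $e=\lambda g$ in $L^2$. Assumption 3 gives $\|L_\lambda^{-s}f^*\|\lesssim T^{\max\{s-r,0\}}$ for $s\in[0,1]$. The identity
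$$g=L_\lambda^{-1}f^*+L_{M,\lambda}^{-1}(L-L_M)L_\lambda^{-1}f^*$$
and (9) yield $\|g\|\lesssim T^{1-r}+T^{1/2}T^{r_0-r}T^{1/2-r_0}\lesssim T^{1-r}$. Therefore
$$\|e\|_{L^2}\lesssim T^{-r},\qquad\|\Sigma_\lambda^{-1/2}u^*\|\lesssim T^{1-r},\qquad\|\Sigma_\lambda^{1/2-r_0}u^*\|\le\|L_{M,\lambda}^{-r_0}f^*\|\lesssim1.\tag{11}$$
The last step uses the operator monotonicity of $x\mapsto x^{2r_0}$.

It follows that $\|u^*\|$ and the essential supremum of $|e|$ are $O(T^{1/2-r_0})$. Apply (D1) to $e^2$, on each machine and on the pooled sample. Since $n\ge T\ell$ and $N\ge T^{2r+b}\ge T^{2r}\ell$,
$$\|e\|_{n,k}^2\lesssim T^{-2r_0},\qquad\frac1m\sum_k\|e\|_{n,k}^2\lesssim T^{-2r}+\frac{T^{1-2r_0}\ell}N\lesssim T^{-2r},\tag{12}$$
where $\|\cdot\|_{n,k}$ is the empirical norm on machine $k$.

**Step III: Bias and variance.** Let $\xi_i=y_i-f^*(x_i)$ and $D_k=\Sigma_\lambda^{1/2}\alpha\sum_{i<T}S_k^i\hat J_k^*$. Since $y=\hat Ju^*+e+\xi$,
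$$\Sigma_\lambda^{1/2}(v_T^k-u^*)=-\Sigma_\lambda^{1/2}S_k^Tu^*+D_ke+D_k\xi^k .$$
By Step I and (11), the first term has norm $O(\|\hat\Sigma_\lambda S^T\|\,\|\Sigma_\lambda^{-1/2}u^*\|)=O(T^{-r})$.

We have $\alpha\sum_{i<T}(1-\alpha x)^i\lesssim(x+\lambda)^{-1}$ on $[0,1/\alpha]$. Hence $\|D_ke\|\lesssim\|e\|_{n,k}$. For the same reason and by (10), as a map on Euclidean $\mathbb R^n$, $D_k$ has operator norm $O(n^{-1/2})$ and squared Hilbert–Schmidt norm $O(T^b/n)$. The map $(\xi^k)_k\mapsto m^{-1}\sum_kD_k\xi^k$ satisfies the same bounds with $N$ in place of $n$.

Condition on the inputs and the initialization. Then (D3) and $\ell\le T^b$ give
$$\|D_k\xi^k\|\lesssim\sqrt{T^b/n},\qquad\Big\|\frac1m\sum_kD_k\xi^k\Big\|\lesssim\sqrt{T^b/N}\le T^{-r}.$$
With (12), we obtain
$$\|\Sigma_\lambda^{1/2}(v_T^k-u^*)\|\lesssim T^{-r_0}+\sqrt{T^b/n},\qquad\|\Sigma_\lambda^{1/2}(\bar v_T-u^*)\|\lesssim T^{-r}.$$
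Together with Step II, this proves (b) and (d).

**Step IV: Residuals.** Put $W=(I-\alpha\hat J\hat J^*)^t$, so that $q_t=\hat JS^tu^*+We+W\xi$. By operator monotonicity and (11),
$$\|\hat JS^tu^*\|_n\le\|\hat\Sigma^{r_0}S^t\|\,\|\hat\Sigma_\lambda^{1/2-r_0}u^*\|\lesssim(t+1)^{-r_0}.$$
By (12), $\|We\|_n\lesssim T^{-r_0}$. Lemma D.1 gives $\|W\xi\|_*\lesssim\sqrt{(\ell+\log M)/n}$. Since $n\ge T\ell$ and $r_0\le1/2$, statement (c) follows. ∎

### B.4 Proof of Theorem 3.1

We work on the event of Proposition B.3. Put
$$M_0=T^{2-2r_0}+\frac{T^{2+b}}{\gamma^2n},\qquad\zeta=\frac M{T^{r-r_0}M_0}.$$
The width condition makes $\zeta$ larger than any prescribed constant. Also $\log(T^{r-r_0}M_0)\lesssim\ell$. So on every machine we may take, in Proposition B.2,
$$\Gamma\asymp\sqrt{1+\log\zeta},\qquad R\asymp\Gamma T^{1/2-r_0}+\sqrt{T^{1+b}/n}.$$
With $\varepsilon=\varepsilon_0/\gamma$ we get $\chi\lesssim\Gamma^2M_0/M\le\Gamma^2/\zeta$, so $\chi\le\chi_0$ for large $\zeta$. Propositions B.2 and B.3(a) give
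$$\|II\|_{L^2}\lesssim\chi A\lesssim\Gamma^3\frac{M_0}MT^{-r_0}=\frac{\Gamma^3}\zeta T^{-r}\lesssim T^{-r}.$$

For term I, the same propositions and the triangle inequality give
$$\|\bar u_T\|_\infty\lesssim TA,\qquad\|\bar p_T\|_\infty\lesssim(TA)^2,\qquad\|\bar u_T\|\lesssim\sqrt TA,\qquad\|\bar p_T/\gamma\|\lesssim TAR/\gamma .$$
As $(\varepsilon_0TA)^2\lesssim\Gamma^2/\zeta$, the pair $(\bar u_T,\bar p_T/\gamma)$ is admissible for $\varepsilon_0$. Apply Lemma B.1(b) with $R_\infty\asymp TA$ and $R_2\asymp\sqrt TA+R/\gamma$. Since $TR_2^2\lesssim\Gamma^2M_0$,
$$\|I\|_{L^2}\lesssim\frac{TAR_2^2}M\lesssim\frac{\Gamma^3}\zeta T^{-r}\lesssim T^{-r}.$$
Term III is bounded in Proposition B.3(d). ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 3.3

We fix a small constant $h>0$ and then choose $c_0$ small in terms of $h$. Implicit constants do not depend on $h$. The symbol $o(\cdot)$ refers to $c_0\to0$ with $h$ fixed, uniformly in all other parameters and in time. The hypotheses force $N\ge m\ge1/c_0$.

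**The instance.** Put
$$\tau=(nM)^{\frac1{2+b}},\qquad d=\lfloor h^2\tau^b\rfloor,\qquad A=\tau^{-r},$$
and define $\eta>0$ by $\eta^2(1+\eta^2)=d/\tau$. Then $\eta\le h$ and $\eta^2\asymp d/\tau$. The hypotheses give $T_N^{2/3}\le\tau\le c_0^{1/3}T_N$. In particular, $d\to\infty$ as $c_0\to0$.

Let $x_1,\dots,x_d$ be the standard basis vectors multiplied by $\eta$, and let $\rho$ be uniform on them. The label is $A$ plus independent noise, uniform on $\{\pm1/2\}$.

We have $K(x_i,x_l)=\eta^2(1+\eta^2)\mathbf 1_{i=l}$, so $L=I/\tau$. Thus $f^*=A=L^r1$ and $\operatorname{tr}(LL_\lambda^{-1})=d/(1+\lambda\tau)\le\lambda^{-b}$. Assumptions 2–4 hold.

Put $\varepsilon=(2M)^{-1/2}$, $\nu=\sqrt{d/n}$ and $R=\nu\sqrt\tau$. Then
$$\varepsilon^2\tau R^2=(\varepsilon\tau\nu)^2\asymp h^2,\qquad A=o(\nu),\qquad\sqrt{\frac{\log N}n}=o(A),\qquad\nu\sqrt{\frac dM}\lesssim h^2A.\tag{13}$$
Indeed, $(\varepsilon\tau\nu)^2=d/(2\tau^b)$, and so $\nu\asymp h\sqrt M/\tau$. This gives $A/\nu\lesssim h^{-1}(\tau/T_N)^{1-r}$ and $\nu\sqrt{d/M}\lesssim h^2\tau^{b/2-1}\le h^2A$. The third relation follows from $n\ge T_N\log N$, $\tau=o(T_N)$ and $r\le1/2$.

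In this proof, vectors in $\mathbb R^d$ carry the norm $\|e\|=|e|/\sqrt d$ of $L^2$, and $|e|_1=\sum_i|e_i|$. Vectors in $\mathbb R^M$ carry the inner product $M^{-1}\sum_jX_jX_j'$.

**Step I: A good event.** On one machine, let $\pi_i$ be the empirical frequency of $x_i$, and let $y_i=A+\xi_i$ be the mean label there. Put
$$\varrho_i=1-\alpha d\pi_i/\tau,\qquad W_t=\exp\big(\alpha t/(4\tau)\big),\qquad\Omega=\frac1M\sum_j\omega_j\omega_j^\top,$$
where the $\omega_j$ are the initial inner weights. With probability at least $0.9$, the following hold.

1. $\|\Omega-I\|_{\rm op}\lesssim\sqrt{d/M}=o(1)$.
2. On every machine, $d\pi_i\in[1/2,2]$ for all $i$. Hence $\exp(-4\alpha/\tau)\le\varrho_i\le\exp(-\alpha/(2\tau))$.
3. On every machine, $\|y\|\asymp\nu$.
4. On every machine, $\Xi:=\frac\alpha\tau\sum_{t\ge0}W_t\big|\sum_i\pi_i\varrho_i^t\xi_i\big|=o(A)$.
5. $\sup_t\big\|m^{-1}\sum_k\big((1-(\varrho_i^k)^t)\xi_i^k\big)_i\big\|\lesssim\nu/\sqrt m$.

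Item 1 is (D4). By the Chernoff bound, item 2 fails with probability at most $2md\exp(-n/(8d))=o(1)$.

Now condition on inputs satisfying item 2. As functions of the $n$ noise variables, $\|\xi\|$ and $\Xi$ are convex and $O(n^{-1/2})$-Lipschitz. Moreover, $\mathbb E\|\xi\|^2\asymp\nu^2$ and $\mathbb E\,\Xi\lesssim n^{-1/2}$. So (D3), a union bound and (13) give items 3 and 4 with probability $1-o(1)$.

For item 5 we use
$$1-\varrho_i^t=\frac\alpha\tau\sum_{s<t}d\pi_i\varrho_i^s.\tag{14}$$
The supremum is thus at most $\frac\alpha\tau\sum_{s\ge0}\|m^{-1}\sum_k(d\pi^k_i(\varrho^k_i)^s\xi^k_i)_i\|$. This has expectation $O(\nu/\sqrt m)$, and Markov's inequality gives item 5 with probability at least $0.95$.

The rest of the proof is deterministic.

**Step II: The local dynamics.** We first use the activation $z^2/2$ on all of $\mathbb R$, and check in Step III that the preactivations stay in $[-1,1]$.

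Write the preactivations of the two groups of neurons at $x_i$ as $Z_i+Q_i\pm\varepsilon U_i\in\mathbb R^M$, where $Z_i$ is their initial value. Then
$$\langle Z_i,Z_l\rangle=\eta^2\Omega_{il},\qquad f_\theta(x_i)=\langle Z_i+Q_i,U_i\rangle .$$
Let $e_i=y_i-f_\theta(x_i)$ and $a_i=\alpha\pi_ie_i$, and write $\partial X(t)=X(t+1)-X(t)$. Gradient descent gives $U_i=U_0+U_i'$ with
$$\partial U_0=\sum_la_l(Z_l+Q_l),\qquad\partial U_i'=\eta^2a_i(Z_i+Q_i),\qquad\partial Q_i=\varepsilon^2\Big(\sum_la_lU_l+\eta^2a_iU_i\Big).\tag{15}$$
All three start at zero, and the indices $i,l$ run from $1$ to $d$.

By items 1 and 2, for $a$ as above and any $X\in\mathbb R^M$,
$$|a|_1\le\sqrt d\,|a|\le2\alpha\|e\|,\qquad\Big\|\sum_la_lZ_l\Big\|\lesssim\eta|a|,\qquad\big\|(\langle Z_i,X\rangle)_i\big\|\lesssim\frac{\|X\|}{\sqrt\tau}.\tag{16}$$
The middle bound holds for every vector in $\mathbb R^d$.

**Step III: Control for all times.** Put $e^0_i(t)=\varrho_i^ty_i$ and
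$$Y_t=\frac\alpha\tau\sum_{s\le t}W_s\|e(s)-e^0(s)\| .$$
We show by induction that $Y_t\le\nu$. We have $Y_0=0$. Assume $Y_{t-1}\le\nu$. Then
$$\alpha\sum_{s<t}W_s\|e(s)\|\lesssim\tau\nu,\qquad\sum_{s<t}W_s|a(s)|_1\lesssim\tau\nu,\qquad\sum_{s<t}W_s|a(s)|\lesssim\frac\tau{\sqrt n}.\tag{17}$$

Let $U_*$ and $Q_*$ be the maxima of $\|U_0(s)\|+\|U_i'(s)\|$ and of $\|Q_i(s)\|$ over $i$ and $s\le t$. From (15)–(17),
$$U_*\lesssim R+\tau\nu Q_*,\qquad Q_*\lesssim\varepsilon^2\tau\nu U_* .$$
For small $h$, (13) gives $U_*\lesssim R$ and $Q_*\lesssim h^2/\sqrt\tau\lesssim\eta$. It follows, using Minkowski's inequality for the second bound, that
$$\|\partial U_i(s)\|\lesssim\frac{\alpha\|e(s)\|}{\sqrt\tau}\quad(s<t),\qquad\Big(\sum_i\|U_i'(s)\|^2\Big)^{1/2}\lesssim\eta^3\frac\tau{\sqrt n}\lesssim R\quad(s\le t).\tag{18}$$
The Cauchy–Schwarz inequality in the last equation of (15) now gives
$$\partial Q_i(s)=\varepsilon^2\Big(\sum_la_l(s)\Big)U_0(s)+O\big(\varepsilon^2R\,|a(s)|\big).\tag{19}$$
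By the definitions of $\Xi$ and $Y$,
$$\sum_{s<t}W_s\Big|\sum_la_l(s)-\alpha A\sum_l\pi_l\varrho_l^s\Big|\le\tau(\Xi+2Y_{t-1}).\tag{20}$$
Put $V=\sum_{s<t}W_s\max_i\|\partial Q_i(s)\|$, so that $Q_*\le V$. Combining (13), (17), (19) and (20), we get
$$RV\lesssim h^2\big(A+\Xi+Y_{t-1}+n^{-1/2}\big)\lesssim h^2(A+Y_{t-1}).$$

Taking the increment of $\langle Z_i+Q_i,U_i\rangle$ shows that $e_i(s+1)=\varrho_ie_i(s)-g_i(s)$, where
$$g_i=\eta^2((\Omega-I)a)_i+\Big\langle Z_i,\sum_la_lQ_l+\eta^2a_iQ_i\Big\rangle+\langle Q_i,\partial U_i\rangle+\langle\partial Q_i,U_i(s+1)\rangle .$$
By item 1, (16) and (18),
$$\|g(s)\|\lesssim\Big(\frac1\tau\sqrt{\frac dM}+\frac{Q_*}{\sqrt\tau}\Big)\alpha\|e(s)\|+R\max_i\|\partial Q_i(s)\| .$$
Summing, and using (13) and (17),
$$\sum_{s<t}W_s\|g(s)\|\lesssim\nu\sqrt{d/M}+RV\lesssim h^2(A+Y_{t-1}).$$

For every $t'\le t$, item 2 gives
$$W_{t'}\|e(t')-e^0(t')\|\lesssim\sum_{s<t'}W_{t'-s}^{-1}\,W_s\|g(s)\| .$$
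Hence both $Y_t$ and $W_t\|e(t)-e^0(t)\|$ are $O(h^2(A+Y_t))$. For small $h$ this yields $Y_t\lesssim h^2A=o(\nu)$, which closes the induction. We conclude that, for all $t$,
$$Y_t+W_t\|e(t)-e^0(t)\|+R\max_i\|Q_i(t)\|\lesssim h^2A.\tag{21}$$

One gradient step multiplies the largest absolute preactivation by at most $1+2\varepsilon|a|_1$. By (13) and (17), the preactivations are therefore bounded by $\eta\exp(Ch)\le1$. So the computation applies to the test network.

**Step IV: The part of the signal carried by $\langle Q_i,U_i\rangle$.** Put
$$\Lambda_l(t)=\sum_{s<t}\alpha\pi_le^0_l(s)=\frac\tau d(1-\varrho_l^t)y_l .$$
By (15)–(17) and (21),
$$U_0(t)=\sum_l\Lambda_l(t)Z_l+O(\sqrt\tau\,h^2A)=\sum_l\Lambda_l(t)Z_l+o(R).\tag{22}$$
With item 1, this gives
$$\langle U_0(s),U_0(t)\rangle=\eta^2\sum_l\Lambda_l(s)\Lambda_l(t)+o(R^2).$$
The main term is always nonnegative. By items 2 and 3, it is at least $cR^2$ when $s,t\ge\tau/\alpha$.

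Sum (19) over $s<t$ and take the inner product with $U_0(t)$. By (18) and (21), the average of $|\langle Q_i,U_i'\rangle|$ over $i$ is $O(h^2A/\sqrt d)=o(A)$. Using (17), (20) and (21) for the remaining errors, we obtain
$$P(t):=\frac1d\sum_i\langle Q_i(t),U_i(t)\rangle=\varepsilon^2\alpha A\sum_{s<t}\Big(\sum_l\pi_l\varrho_l^s\Big)\eta^2\sum_l\Lambda_l(s)\Lambda_l(t)+O(h^4A)+o(A).$$
All summands are nonnegative. If $t\ge3\tau/\alpha$, the times $s\in[\tau/\alpha,2\tau/\alpha]$ alone contribute at least $c\,\varepsilon^2\tau R^2A$. Hence there is $c_1>0$, independent of $h$, such that for small $h$ and $c_0$
$$P(t)\ge c_1h^2A\quad(t\ge3\tau/\alpha),\qquad|P(t)|\lesssim h^2A\quad(t\ge0).\tag{23}$$

**Step V: Averaging.** Preactivations are linear in the weights, so $\bar f_t(x_i)=\langle Z_i+\bar Q_i,\bar U_i\rangle$. This gives the identity
$$A-\bar f_t(x_i)=\frac1m\sum_k\Big(e_i^k-\xi_i^k+\langle Q_i^k,U_i^k\rangle\Big)-\langle\bar Q_i,\bar U_i\rangle .$$
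We average it over $i$.

By (22) and item 5, $\|\bar U_0\|\lesssim\sqrt\tau(A+\nu/\sqrt m)+o(R)=o(R)$. By (18), $d^{-1}\sum_i\|\bar U_i'\|=o(R)$. In view of (21), the last term of the identity contributes $o(A)$.

Next, $e_i^0(t)-\xi_i=A\varrho_i^t-(1-\varrho_i^t)\xi_i$. By (14), the average over $i$ of $(1-\varrho_i^t)\xi_i$ is at most $\Xi$ in absolute value. With (21), we arrive at
$$\|\bar f_t-f^*\|_{L^2}\ge\frac1d\sum_i\big(A-\bar f_t(x_i)\big)\ge A\exp\Big(-\frac{4\alpha t}\tau\Big)-\frac{C_1h^2A}{W_t}+\bar P(t)-o(A),$$
where $C_1$ is independent of $h$.

Choose $K_0\ge3$ with $C_1\exp(-K_0/4)\le c_1/2$. There are two cases.

- If $t\ge K_0\tau/\alpha$, then by (23) the right side is at least $c_1h^2A/2-o(A)$.
- If $t<K_0\tau/\alpha$, it is at least $(\exp(-4K_0)-Ch^2)A-o(A)$.

Since $K_0$ does not depend on $h$, we can fix $h$ and then $c_0$ so that both bounds are at least $cA$. This proves the first claim.

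Finally, item 5 and (21) bound the error of the ensemble by a constant times $A/W_t+\nu/\sqrt m$. For $t\ge T_N$ we have $A/W_t\lesssim\tau^{-r}(\tau/T_N)^r=T_N^{-r}$. Also $\nu/\sqrt m=\sqrt{d/N}\le T_N^{-r}$. This proves the second claim. ∎

### C.2 Proof of Proposition 3.5

Let $D=\lceil n^{1-2r}\rceil$, and take the standard basis vectors $x_0,\dots,x_D$ of $\mathbb R^{D+1}$ as inputs. Give each of $x_1,\dots,x_D$ mass $1/(4n)$ and the noiseless label $A=(n^{1-2r}/D)^{1/2}\le1$. Put the remaining mass on $x_0$, with label $0$.

Here $K(x_i,x_l)=2\cdot\mathbf 1_{i=l}$. So $L$ has $D$ eigenvalues equal to $1/(2n)$ and one further eigenvalue, which is at most $2$. Since $D\le2n^b$, we have $\operatorname{tr}(LL_\lambda^{-1})\le4\lambda^{-b}$. Moreover, $\|f^*\|_{L^2}^2=n^{-2r}/4$ and $\|L^{-r}f^*\|_{L^2}\le1$.

Fix the data and $t$, and let $M\to\infty$. Induction over the $t$ steps of (4) bounds $\|u_s\|_\infty$ and $\|p_s\|_\infty$ uniformly for large $M$. Hence $E$ and $\mathcal R$ tend to zero. By the law of large numbers, $\bar f_t(x_i)$ converges almost surely to the average of the kernel gradient descent iterates. For $i\ge1$ this limit is
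$$\frac Am\sum_k\big(1-(1-2\alpha\pi_i^k)^t\big),$$
where $\pi_i^k$ is the frequency of $x_i$ on machine $k$.

Each summand lies in $[0,1]$. It vanishes unless machine $k$ has seen $x_i$, which has probability at most $1/4$. So the limit has mean at most $A/4$. Fatou's lemma and Jensen's inequality give the lower bound $\frac9{16}\|f^*\|_{L^2}^2\ge n^{-2r}/8$. ∎

### C.3 The Minimax Rate and Proof of Corollary 3.4

Take the inputs of Appendix C.1 with $\tau=T_N$ and $d=\lfloor\tau^b\rfloor$. Let the labels be in $\{\pm1\}$, with means $\pm\tau^{-r}/2$ at the $d$ points. Every sign pattern satisfies Assumptions 2–4, for any $r\in(0,1]$.

Flipping one sign changes the law of the pooled sample by a Kullback–Leibler divergence of order $N\tau^{-2r}/d\lesssim1$. By Assouad's lemma [Tsy09, Theorem 2.12], for every estimator there is a pattern on which it gets a constant fraction of the signs wrong in expectation. This fraction is at most one, so it also exceeds a constant with constant probability. On that event the $L^2$ error is at least $cT_N^{-r}$.

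For the upper bound in Corollary 3.4, apply Theorem 3.1 with $\delta=1/N$ and $T=\lfloor c\min\{T_N,(nM)^{1/(2+b)}\}\rfloor$. For the lower bound, if $M\le c_0mT_N^{2-2r}$, then $\mathcal E\asymp(nM)^{-r/(2+b)}$ and Theorem 3.3 applies. Otherwise $\mathcal E\asymp T_N^{-r}$, and the preceding paragraph applies. ∎

## Appendix D. Technical Inequalities

We use four standard facts. Each of the first three holds with probability at least $1-\delta$.

**(D1) Bernstein's inequality** [BLM13]. The average of $q$ independent variables in $[0,U]$ is at most twice its mean plus $CU\log(1/\delta)/q$.

**(D2) Operator Bernstein inequality** [Tro15, Chapter 7; Min17]. Let $\hat Y$ be the average of $q$ i.i.d. positive operators on a separable Hilbert space, with mean $Y$ and trace at most $\kappa^2$. For $\lambda\in(0,1]$ and $s=\log(2/(\lambda\delta))/(\lambda q)$,
$$\|Y_\lambda^{-1/2}(\hat Y-Y)Y_\lambda^{-1/2}\|\lesssim\sqrt s+s .$$
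This is the intrinsic-dimension form of the inequality. The normalized summands have norm at most $\kappa^2/\lambda$. Their variance is dominated by $(\kappa^2/\lambda)(YY_\lambda^{-1}+\Pi)$ for any rank-one projection $\Pi$, and this operator has intrinsic dimension at most $1+\kappa^2/\lambda$.

**(D3) Talagrand's convex concentration inequality** [BLM13, Chapter 7]. A convex $\Lambda$-Lipschitz function of independent variables in $[-2,2]$ differs from its mean by at most $C\Lambda\sqrt{\log(2/\delta)}$.

**(D4) Sample covariance** [Ver18, Theorem 4.6.1]. If $\omega_1,\dots,\omega_M$ are independent and uniform on $\{\pm1\}^d$ and $M\ge d$, then $\|M^{-1}\sum_j\omega_j\omega_j^\top-I\|_{\rm op}\le C\sqrt{d/M}$ with probability at least $1-2\exp(-d)$.

The last lemma is the reason that Theorem 3.1 does not depend on $d$.

**Lemma D.1.** *Fix the inputs, the initialization and a matrix $W$ with $\|W\|_{\rm op}\le1$. Let $\xi_1,\dots,\xi_n$ be independent, centered and bounded by $2$ in absolute value. Then $\|W\xi\|_*\lesssim\sqrt{\log(6M/\delta)/n}$ with probability at least $1-\delta$.*

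*Proof.* Fix $j\le M$ and $l\le3$. For a tuple $e=(e_0,\dots,e_l)$ of vectors in the unit ball, put
$$\psi_i(e)=\nabla^l\phi(w_j+e_0,x_i)[e_1,\dots,e_l].$$
We must bound $Z=n^{-1}\sup_e\,\xi^\top W^\top\psi(e)$. This is a convex, $\kappa n^{-1/2}$-Lipschitz function of $\xi$. By (D3) and a union bound over $j$ and $l$, it suffices to show $\mathbb EZ\lesssim n^{-1/2}$.

By symmetrization, the contraction principle and the comparison of Rademacher and Gaussian averages, we may replace $\xi$ by a standard Gaussian vector at the cost of a constant factor.

The neuron $\phi(w,x_i)$ depends on $w$ only through $X_iw=(a,\beta+\langle\omega,x_i\rangle)$, where the first coordinate is dropped if the outer layer is frozen. By Assumption 1, $\psi_i$ is a Lipschitz function of $(X_ie_0,\dots,X_ie_l)$. Hence
$$|W^\top(\psi(e)-\psi(e'))|^2\lesssim\sum_{i=1}^n\sum_{s=0}^l|X_i(e_s-e_s')|^2 .$$
Let $g_{is}$ be independent standard Gaussian vectors. The Sudakov–Fernique inequality [Ver18, Theorem 7.2.11] gives
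$$n\,\mathbb EZ\lesssim\mathbb E\sup_e\sum_{i,s}\langle g_{is},X_ie_s\rangle=\sum_{s=0}^l\mathbb E\Big|\sum_iX_i^\top g_{is}\Big|\lesssim\sqrt n,$$
because $\|X_i\|_{\rm HS}^2\le3$. ∎
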